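# A Short Proof of Block Identifiability for Interventional State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation experiments aim to reveal which latent variables drive a neural circuit. Nejatbakhsh and Wang (2025) formalized this aim with the interventional state space model (iSSM) and a block identifiability theorem. Their proof imports the theory of switching dynamical systems with piecewise linear emissions, and then argues through independence relations. This note gives a short, self-contained proof that uses neither. The log density ratio between two consecutive signals and an independent pair has a bilinear cross term. Taking one covariance of this ratio identifies the latents up to an affine map, and comparing regression slopes gives the blocks. The emission need only be continuous and injective, and the dynamics matrix invertible. The proof also gives an exact criterion for predicting unseen interventions. Small examples show where the original statement has to be qualified.

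## 1. Introduction

Stimulating part of a circuit cuts it off from its usual inputs. A model that represents this cut should be able to tell the stimulated latent variables from the others, even through a nonlinear and noisy readout. Theorem 3.4 of Nejatbakhsh and Wang (2025), hereafter NW, is a guarantee of this kind. It says that an iSSM is identified up to a change of coordinates that does not mix intervened with unintervened latents, and that responses to suitable new interventions are identified too.

The hard part is to show that two models of the same data differ by an affine map. NW take this from a theorem on switching systems, which rests on the geometry of piecewise affine maps. They bring in their faithfulness assumption only afterwards, to find the blocks.

The proof becomes much shorter if faithfulness is used first. It makes the dynamics matrix invertible, and a single unperturbed transition then fixes the affine structure of the latent space. There is no need for linear pieces, analytic continuation, Jacobians or derivatives. One matrix identity, $\hat JM=MJ$ for the intervention masks $J$ and $\hat J$, then handles single targets, multiple targets and families of interventions together. No identifiability result is used as a black box.

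## 2. Related Work

**Interventional state space models** NW obtain affine identification from Theorem 3.5 of Balsells-Rodas et al. (2024). The closest later work is Tolle et al. (2026), who allow nonlinear dynamics. Their affine theorem requires a continuously differentiable emission with a continuously differentiable inverse. It therefore excludes the piecewise linear emissions of NW whenever these have a kink. Their block theorem already replaces faithfulness by an invertible Jacobian, and it explicitly assumes an intervention-free regime. The block conclusion of Step 3 below is the linear case of that theorem, and I claim no priority for it. The main simplification is in Step 2, which treats smooth and piecewise linear emissions by the same calculation.

**Model identification in static data** Kivva et al. (2022) identify Gaussian mixtures under piecewise affine maps, by continuing densities analytically and comparing adjacent pieces. Balsells-Rodas et al. build on this work. An older method uses the invariance of likelihood ratios under bijections. It shows that a Borel automorphism preserving the normality of enough Gaussian translates is affine (Nabeya & Kariya, 1986; Parthasarathy, 2011). The identifiable VAE proof of Khemakhem et al. (2020) likewise compares log densities at several reference values of an auxiliary variable. Step 2 borrows this invariance principle.

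**Model identification in dynamic data** Contrasting consecutive pairs with independent pairs is the idea behind permutation-contrastive learning (Hyvärinen & Morioka, 2017). González Laiz et al. (2025) use a contrastive objective to obtain affine identification for bijective dynamics with Gaussian noise. Step 2 works with the same density ratio and extracts the affine map by one covariance, so that no reference points have to be chosen.

## 3. Methods

### 3.1. Interventional State Space Models

**Notation** A model $\Theta=(A,B,Q,\mu_0,Q_0,f)$ has latents $x_t\in\mathbb R^D$, inputs $u_t\in\mathbb R^m$, signals $z_t=f(x_t)$ in a Borel set $\mathcal Z\subseteq\mathbb R^N$, and observations $y_t$. They satisfy

$$x_{t+1}=J_tAx_t+b_t+\epsilon_t,\qquad y_t\sim P(\,\cdot\mid z_t), \tag{1}$$

$$b_t=Bu_t,\qquad J_t=J(u_t):=\operatorname{diag}\big(1\{Bu_t=0\}\big). \tag{2}$$

The variables $x_0\sim\mathcal N(\mu_0,Q_0)$ and $\epsilon_t\sim\mathcal N(0,Q)$ are independent. The matrices $Q_0$ and $Q$ are positive definite, as the densities in NW's likelihood require. The observations are conditionally independent given the latents. As in NW's proof, the kernel $P$ is the same for all models being compared.

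**Interventions and data** An *intervention* is a pair $(J,b)$, where $J$ is a diagonal 0–1 matrix and $Jb=0$. Its *targets* are the indices $j$ with $J_{jj}=0$. Each input induces an intervention through (2).

A training trial is a fixed finite sequence of inputs, and $\mathcal U$ is the set of all inputs that occur in training. The data cover the observational regime as well as the interventional one, meaning that $0\in\mathcal U$. One unperturbed step in one trial is enough.

Two models *agree* on a trial if they give the same law to its observations. They are *equivalent* if they agree on every training trial. Hats mark the second model.

Two latents of a model lie in the same *block* if every $u\in\mathcal U$ targets both or neither. With a single nonzero input, the blocks are NW's intervened and unintervened sets.

### 3.2. Theoretical results: Identifiability from one unperturbed step

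The numbering below matches that of NW. The first assumption allows the observation noise to be removed.

**Assumption 3.1** (Bounded completeness)**.** If $\nu$ is a finite signed measure on $\mathcal Z$ and $\int P(E\mid z)\,\nu(dz)=0$ for every measurable $E$, then $\nu=0$.

This is the form used by Tolle et al. (2026). NW write the signal laws as densities and state the condition for integrable functions. In that setting their version suffices here too, because the proof only uses measures that are absolutely continuous with respect to sums of signal laws.

**Assumption 3.2** (Mixing function)**.** The map $f$ is continuous and injective.

NW also require $f$ to be piecewise linear, which will not be needed.

**Assumption 3.3** (Faithfulness)**.** In the unperturbed system, no pair of nonzero vectors $V,W$ makes $V^\top x_{t+1}$ independent of $W^\top x_t$ for all $t$.

Faithfulness implies that **$A$ is invertible**: if $V^\top A=0$, then $V^\top x_{t+1}=V^\top\epsilon_t$ is independent of $x_t$ for all $t$. The proof uses only this consequence.

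Finally, the response to a new input can be predicted only if training says how $B$ acts on it. Call $v$ *calibrated* if it is a linear combination of training inputs $u_k$. If $A$ has eigenvalue 1, require also that each $u_k$ was delivered at a second amplitude, so that $\lambda_ku_k\in\mathcal U$ for some $\lambda_k\notin\{0,1\}$.

**Theorem 3.4** (Block identifiability and unseen interventions)**.** *Let $\Theta$ and $\hat\Theta$ be equivalent models satisfying Assumptions 3.1 and 3.2, with $0\in\mathcal U$. Suppose that $\Theta$ satisfies Assumption 3.3, or merely that $A$ is invertible. Then the latent dimensions are equal, and there is an invertible affine map $L(x)=Mx+c$ with the following properties.*

*(a) The parameters satisfy $f=\hat f\circ L$, $\hat A=MAM^{-1}$, $\hat Ac=c$ and $\hat Q=MQM^\top$, and $\hat x_0$ has the law of $L(x_0)$.*

*(b) $M=\Pi\Lambda$, where $\Lambda$ is invertible, $\Lambda_{ij}=0$ whenever $i$ and $j$ lie in different blocks, and the permutation matrix $\Pi$ carries the blocks of $\Theta$ to those of $\hat\Theta$.*

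*(c) Apply any sequence of interventions $(J,b)$ to $\Theta$, and a sequence $(\hat J,\hat b)$ of the same length to $\hat\Theta$. The observations have the same law if and only if, at every step,*

$$\hat JM=MJ,\qquad \hat b=Mb+(I-\hat J)c. \tag{3}$$

*Every intervention whose targets form a union of blocks, seen or unseen, has such a counterpart, with $\hat J=\Pi J\Pi^{-1}$.*

*(d) Let $v$ be a calibrated input. Suppose that each of its targets in $\Theta$ is alone in its block, or that its targets form a union of blocks in each model. Then the interventions induced by $v$ satisfy (3). Hence the models agree on every trial built from such inputs and training inputs.*

The proof is in Appendix A. Its key observation is that the log density ratio of an unperturbed transition contains the cross term $x_t^\top A^\top Q^{-1}x_{t+1}$, and that this ratio is unchanged by an injective emission.

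When the interventions are varied enough, every block is a single latent.

**Assumption 3.5** (Unordered pairs; Hyttinen et al., 2013)**.** For any two distinct latents of $\Theta$, some $u\in\mathcal U$ targets exactly one of them.

**Corollary 3.6** (Sufficiently diverse interventions)**.** *If Assumption 3.5 also holds, then $\Lambda$ is diagonal. The model is thus identified up to permutation and coordinate-wise scaling and shifting. Every intervention on the latents has a counterpart as in (c), and the response to every calibrated input is identified. If $\mathcal U$ spans $\mathbb R^m$ and 1 is not an eigenvalue of $A$, this covers all inputs.*

*Remark* 3.7 (Relation to the original statement)*.* NW write their conclusion as $\hat A=A\Lambda\Pi+c$. Their proof shows that this stands for the change of latents $\hat x=Mx+c$, with $M$ block diagonal up to a permutation. That is (a) and (b). Their prediction claim corresponds to (c) and (d).

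Three points are made explicit here: the data contain an unperturbed step, new inputs are calibrated, and new targets are separated from the latents that are not targeted. Section 4 shows that the statement is false if any one of these is dropped, even under all of NW's assumptions.

## 4. Results: The qualifications are needed

The proof does not depend on this section. In each example, $f$ is the identity, $\mu_0=0$ and $Q=Q_0=I$. The observation noise is additive and standard Gaussian, so Assumption 3.1 follows by taking Fourier transforms.

Given $L(x)=Mx+c$, the second model has $\hat f=L^{-1}$, $\hat\mu_0=c$ and $\hat Q=\hat Q_0=MM^\top$. The two models then agree on a trial exactly when their transition means match at each step:

$$\hat J\hat A(Mx+c)+\hat b=M(JAx+b)+c\quad\text{for all }x.$$

The two-dimensional examples use

$$A=-\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

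This system is faithful. Its first three unperturbed covariances are

$$\Sigma_0=I,\qquad \Sigma_1=\begin{pmatrix}3&1\\1&2\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}8&3\\3&3\end{pmatrix}.$$

If $V^\top A\Sigma_tW=0$ for $t=0,1,2$ with $V,W\ne0$, then $W$ is an eigenvector of both $\Sigma_1$ and $\Sigma_2$. Symmetric $2\times2$ matrices with a common eigenvector commute, and these two do not.

### 4.1. No unperturbed step

Let the scalar input equal 1 at all times. Take $B=\hat B=(1,0)^\top$, $\hat A=-M^{-1}$ and $c=(0,-\tfrac12)^\top$. Both transition means equal $(1,\tfrac12-x_2)^\top$, so the models are equivalent.

The second model is also faithful. Indeed, $(\hat A,\hat Q,\hat Q_0)$ arises from $(A,Q,Q_0)$ by the change of coordinates $MR$, where $R$ is a quarter turn. Assumption 3.5 holds, yet $M$ mixes the two latents.

NW's independence argument shows that one off-diagonal block of $M$ vanishes, as it does here. The unperturbed step is what removes the other.

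### 4.2. Inputs that are not calibrated

Let $D=1$, where faithfulness means $A\neq0$. Take $A=\hat A=\tfrac12$, $L(x)=x$, $B=(1,1)$ and $\hat B=(1,2)$. The models agree on the inputs $0$ and $e_1$. After the input $e_2$, their mean signals are 1 and 2.

Next take $A=\hat A=1$, $L(x)=x+1$, $B=1$ and $\hat B=2$. The models agree on the inputs 0 and 1. After the input 2, their mean signals are 2 and 3. So lying in the span of $\mathcal U$ is not enough when $A$ has eigenvalue 1.

### 4.3. Targets that split a block

Return to $D=2$, with $B=I$, $\hat B=M$, $\hat A=MAM^{-1}$ and $c=0$. Train on the inputs $0$, $(1,1)^\top$ and $(1,2)^\top$. Each nonzero input targets both latents in both models, and the models are equivalent.

The calibrated input $e_1$ has one target in $\Theta$, so the submatrix of $M$ on its targets is trivially diagonal. But $e_1$ has two targets in $\hat\Theta$, and (3) fails. It is therefore not enough that the new targets be separated from one another.

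## 5. Discussion

**Summary** Block identifiability of the iSSM follows from one density ratio and one regression. An unperturbed transition determines the affine structure of the latent space. Each intervention then determines a coordinate projection, which any equivalent model must reproduce.

**Limitations** The result concerns population laws and gives no finite-sample guarantee. It assumes a known observation kernel and nondegenerate Gaussian process noise. The unrestricted reading of NW's prediction claim is false, so it is not proved here. Criterion (3) says exactly when two equivalent models make the same prediction.

## A. Proof of Theorem 3.4

Every pair $(x_t,x_{t+1})$ is a nondegenerate Gaussian, since $Q_0$ and $Q$ are positive definite. A continuous injection on $\mathbb R^D$ maps closed sets to $\sigma$-compact sets, so its image and its inverse are Borel.

**Step 1: The law of two consecutive signals.** Fix a step $t$ of a trial on which the models agree. Let $\nu$ be the difference of the two laws of $(z_t,z_{t+1})$. For all measurable $E$ and $F$,

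$$\int P(E\mid z)\,P(F\mid z')\,\nu(dz,dz')=0.$$

Fix $F$. By Assumption 3.1, the signed measure $S\mapsto\int_{S\times\mathcal Z}P(F\mid z')\,d\nu$ is zero. Now fix $S$ and let $F$ vary. By the same assumption, the signed measure $S'\mapsto\nu(S\times S')$ is zero. Hence $\nu=0$.

**Step 2: Affine identification by one covariance.** Take an unperturbed training step $s$. Let $\rho$ be the common law of $(z_s,z_{s+1})$, with marginals $\rho_1$ and $\rho_2$. Both marginals are carried by the intersection of the images of $f$ and $\hat f$. For $z$ in that set, write $x=f^{-1}(z)$ and $\hat x=\hat f^{-1}(z)$. Define $x'$ and $\hat x'$ from $z'$ in the same way.

Relative to the product of its marginals, the law of $(x_s,x_{s+1})$ has density $\mathcal N(x';Ax,Q)/p(x')$, where $p$ is the Gaussian density of $x_{s+1}$. Relabelling points by the injection $f\times f$ preserves the density of one measure relative to another. So we may compute $\log\frac{d\rho}{d(\rho_1\otimes\rho_2)}$ in either model. Expanding the Gaussian exponents gives

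$$x^\top A^\top Q^{-1}x'+\alpha(x)+\beta(x')=\hat x^\top\hat A^\top\hat Q^{-1}\hat x'+\hat\alpha(\hat x)+\hat\beta(\hat x') \tag{4}$$

for $(\rho_1\otimes\rho_2)$-almost every $(z,z')$. Here $\alpha,\beta,\hat\alpha,\hat\beta$ are polynomials of degree at most two.

Hold $z'$ fixed, draw $z\sim\rho_1$, and take the covariance of $x$ with each side of (4). These covariances exist because $x$ and $\hat x$ are each Gaussian under $\rho_1$. The terms $\beta,\hat\beta$ drop out, and $\alpha,\hat\alpha$ contribute vectors that do not depend on $z'$. By Fubini's theorem, for $\rho_2$-almost every $z'$,

$$\operatorname{Cov}(x,x)\,A^\top Q^{-1}\,x'=\operatorname{Cov}(x,\hat x)\,\hat A^\top\hat Q^{-1}\,\hat x'+\text{const}. \tag{5}$$

The matrix on the left is invertible. Therefore $x'=K\hat x'+k$ almost surely, for a fixed matrix $K$ and vector $k$.

Applying $f$ gives $\hat f(\hat x')=f(K\hat x'+k)$. This holds for almost every value of a nondegenerate Gaussian, hence everywhere by continuity. The matrix $K$ is injective because $\hat f$ is, and surjective because $x'$ has nonsingular covariance. So the latent dimensions are equal. The inverse $L(x)=Mx+c$ of the map $\hat x\mapsto K\hat x+k$ satisfies $f=\hat f\circ L$.

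**Step 3: The blocks by regression.** In any trial on which the models agree, Steps 1 and 2 show that $(\hat x_t,\hat x_{t+1})$ has the law of $(L(x_t),L(x_{t+1}))$. In particular, $\hat x_0$ has the law of $L(x_0)$. Regress the second member of each pair on the first. The residual covariances give $\hat Q=MQM^\top$, and the regression functions give

$$\hat J_t\hat A(Mx+c)+\hat b_t=M(J_tAx+b_t)+c\quad\text{for all }x. \tag{6}$$

Conversely, suppose that (6) holds at every step of some trial. Then $L(x_t)$ follows the recursion of $\hat\Theta$, with the correct initial law and noise, and emits the signals $\hat f(L(x_t))=f(x_t)$. So the models agree on that trial.

At the unperturbed step, (6) says that $\hat AM=MA$ and $\hat Ac=c$. This completes (a). Substituting these identities turns (6) into

$$(\hat J_tM-MJ_t)\,Ax=Mb_t+(I-\hat J_t)c-\hat b_t\quad\text{for all }x.$$

Since $A$ is invertible, this is equivalent to (3), which proves the criterion in (c).

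In particular, (3) holds for all training inputs. Entry by entry, its first identity reads

$$M_{ij}\big(\hat J(u)_{ii}-J(u)_{jj}\big)=0\qquad(u\in\mathcal U).$$

Label each latent of either model by the set of training inputs that target it. The blocks are the classes of equal labels, and $M_{ij}=0$ unless $i$ and $j$ have the same label. Thus $M$ maps the coordinate subspace with a given label injectively into the hatted subspace with that label. The dimensions sum to $D$ on both sides, so they match label by label. Choose a label-preserving permutation $\Pi$ and put $\Lambda=\Pi^{-1}M$. This proves (b).

**Unseen interventions.** If the targets of $(J,b)$ form a union of blocks, then $J$ commutes with $\Lambda$. Hence $\hat J=\Pi J\Pi^{-1}$ satisfies $\hat JM=MJ$. Define $\hat b$ by (3). Then $\hat J\hat b=MJb=0$, so $(\hat J,\hat b)$ is an intervention. This completes (c).

For (d), write the calibrated input as $v=\sum_k a_ku_k$. We first check that $(I-\hat J(u_k))c=0$ for each $k$. If 1 is not an eigenvalue of $A$, then $c=0$ by (a). Otherwise, $u_k$ and $\lambda_ku_k$ have the same mask, and comparing (3) for these two inputs gives $(\lambda_k-1)(I-\hat J(u_k))c=0$.

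By (3) and linearity, $\hat Bv=MBv$. Every target of $v$ in $\hat\Theta$ is a target of some $u_k$ in $\hat\Theta$, so $(I-\hat J(v))c=0$ as well. This is the second identity of (3) for $v$.

Finally, $\hat Bv=\Pi\Lambda Bv$ vanishes on a whole block exactly when $Bv$ vanishes on the matching block. Under either hypothesis on the targets, it follows that $\hat J(v)=\Pi J(v)\Pi^{-1}$. The first identity of (3) now holds as in (c). ∎

**Sufficiently diverse interventions.** Assumption 3.5 says that every block is a single latent. So $\Lambda$ is diagonal, and the conditions on targets in (c) and (d) hold automatically. This proves Corollary 3.6. ∎
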